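# WHEN PER-ENVIRONMENT WHITTLE INDICES WORK TOGETHER: A MAXIMUM PRINCIPLE FOR HETEROGENEOUS AND CHANGING RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Index policies suit changing environments because each arm's index depends on that arm alone. Their general guarantees lack this property: they assume that the whole population has a global attractor. We replace that assumption by a number computed from one environment at a time, its *demand margin*. We consider average cost, finite state spaces, and uniformly mixing threshold policies. If the margins are uniformly positive, then with high probability exact Whittle indices bring any population of $N$ arms within $O(\log N/\sqrt N)$ per arm of the relaxed optimum in $O(\log N)$ steps. Adversarial changes add a term proportional to the fraction of recently changed arms. This covers arbitrary populations of two-state arms whose transition probabilities are bounded away from zero. Conversely, every indexable environment with positive transition probabilities and a negative limiting margin can be mixed with positive-margin arms so that, from a suitable initial distribution, the Whittle index policy loses a constant per arm for $e^{\Omega(N)}$ steps. This can happen even when every arm satisfies the active-time condition. The case of zero margin remains open.

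## 1 INTRODUCTION

The Whittle index (Whittle, 1988) splits a restless multi-armed bandit (RMAB) into one small problem per arm. Each arm is scored from its own state and model, and the highest scores are activated. Anonymous (2027) builds on this modularity. A network is trained once to output the index $\phi(s,z)$ of state $s$ in environment $z$. It is then deployed on arms whose environments differ and keep changing. For one tabular environment satisfying an *active-time condition*, that paper shows that its training objective has no spurious local minimum.

However, correct indices need not give a good schedule, because the arms interact through the budget and the population can oscillate (Weber & Weiss, 1990; Gast et al., 2023). General guarantees for index policies therefore assume a *global attractor* for the fluid dynamics of a fixed population with finitely many types (Weber & Weiss, 1990; Verloop, 2016; Zamir & Hou, 2026). Theorem 4.2 of Anonymous (2027) does too. Such convergence has been proved in particular models (e.g., Kriouile et al., 2022). It is a property of the whole population, so it has to be established again whenever the population changes.

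Other policies avoid this assumption (Hong et al., 2023). For fully heterogeneous arms with fixed models, Zhang et al. (2025) and Narasimha & Gast (2025) obtain an $O(1/\sqrt N)$ gap under mixing conditions alone. Their policies solve a linear program over the whole population, and so give up the modularity of an index.

This leaves a basic question: *which environments can be indexed separately and then scheduled together?*

Our key observation is a maximum principle. Call the cutoff between activated and passive indices the *price*. Compare the time at which the recent price was lowest with the time at which it was highest. The same number of arms is active at both times. Hence the price cannot keep oscillating if every affected arm is more likely to be active at the first time than at the second. This is a condition on one arm, and the demand margin measures it.

For uniformly mixing arms with uniformly positive margins, we prove that the unmodified index policy tracks the relaxed optimum of a changing population (Theorem 4.2). The result also applies to learned indices and non-indexable arms, with their single-arm suboptimality added. For a fixed population whose exact indices are spread around the optimal price, the per-arm gap improves to $O(\log^2N/N)$ (Theorem 4.3). Hong et al. (2026) obtain an $O(1/N)$ gap by a different policy, for identical arms under non-degeneracy and local-stability conditions.

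We also prove a converse (Theorem 4.4). Consider an indexable environment with positive transition probabilities and a nonzero limiting margin. The sign of that margin decides whether the environment can be safely added to every population of positive-margin arms.

Arguing from the extremes of a trajectory is familiar from delay equations (Halanay, 1966) and monotone feedback systems (Angeli & Sontag, 2003). Our argument needs no monotonicity of the dynamics, and it works directly with the finite stochastic system.

## 2 PROBLEM FORMULATION

### 2.1 Preliminaries on RMAB and Whittle index

There are $N$ arms, each with at most $d$ states. At time $t$, arm $n$ has state $S_n(t)$, action $A_n(t)\in\{0,1\}$, and environment $z_n(t)\in\mathcal Z$. An environment $z$ specifies kernels $P_0,P_1$ and costs $c_z(s,a)\in[-M,M]$. Arms move independently given their actions. Exactly $C$ arms are activated per step, where $0<C<N$. A budget of at most $C$ is modelled by adding $C$ one-state arms of zero cost.

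We identify a deterministic single-arm policy $\pi$ with its vector of actions and write $P_\pi$ for its kernel. If the state has law $x$, the activation probability is $x\cdot\pi$, which we call the *demand*. When $P_\pi$ has a unique stationary law, let $\alpha^\pi$ and $j^\pi$ be the stationary demand and cost.

Let $G_z(\lambda)$ be the minimum of $\sum_{s,a}y(s,a)(c_z(s,a)+\lambda a)$ over stationary state-action frequencies $y$. The relaxed optimum of the population present at time $t$ is

$$J^{\rm rel}_t:=\sup_{\lambda\in\mathbb R}\Big\{\sum_{n=1}^N G_{z_n(t)}(\lambda)-\lambda C\Big\}. \tag{1}$$

If the environments were frozen at time $t$, no feasible policy could have long-run average cost below $J_t^{\rm rel}$. We drop the subscript for fixed populations.

Whenever we call an environment indexable, it is understood to be unichain. Its average-cost optimality equation at price $\lambda$ then has a solution that is unique up to a constant (Schweitzer & Federgruen, 1978). Let $Q_\lambda$ be the resulting action values. The environment is *indexable* if the set of states where passivity minimizes $Q_\lambda$ grows with $\lambda$. The Whittle index of a state is the price at which it enters that set.

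The *active-time condition* of Anonymous (2027) concerns all deterministic policies. It requires that switching one state from passive to active strictly increase the discounted number of activations from a uniform initial state.

### 2.2 Index policies in changing environments

Fix any index map $\phi(s,z)\in(-M,M)$, exact or learned. The *index policy* activates the $C$ arms with the largest values of $\phi(S_n(t),z_n(t))$, breaking ties in favor of larger $n$. The environments may be chosen by an adversary who observes the past.

The *threshold policies* of $z$ are $\pi_\lambda(s)=\mathbf 1\{\phi(s,z)>\lambda\}$ for $\lambda\in\mathbb R$. They form a chain from all-active to all-passive. The single-arm suboptimality of $\phi$ is

$$\epsilon:=\sup_{z\in\mathcal Z}\ \sup_{|\lambda|\le M}\big(j^{\pi_\lambda}+\lambda\alpha^{\pi_\lambda}-G_z(\lambda)\big). \tag{2}$$

Exact Whittle indices have $\epsilon=0$.

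## 3 THE DEMAND MARGIN

**Definition 3.1 (Demand margin).** Fix $z$ and two distinct threshold policies $\pi\ge\pi'$. Let $X_\tau(\pi,\pi')$ be the set of laws $x_0P_{\pi_1}\cdots P_{\pi_\tau}$, where $x_0$ is arbitrary and each $\pi_i$ is a threshold policy with $\pi\ge\pi_i\ge\pi'$. The *demand margin* is

$$\eta_\tau(z):=\min_{\pi\ge\pi',\ \pi\ne\pi'}\ \ \min_{x,x'\in X_\tau(\pi,\pi')}\big(x\cdot\pi-x'\cdot\pi'\big). \tag{3}$$

Since $X_{\tau+1}\subseteq X_\tau$, the margin is nondecreasing in $\tau$. Its limit $\eta_\infty(z)$ is the *limiting margin*.

Intuitively, suppose that the price has stayed in an interval for $\tau$ steps, and that the interval contains one of the arm's indices. A positive margin says that demand at the bottom of the interval exceeds demand at the top, whatever the price did in between. For each $\tau$, (3) is a finite computation that involves neither the budget nor any other arm.

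Stationary laws of $\pi$ and $\pi'$ belong to $X_\tau(\pi,\pi')$, so

$$\alpha^\pi-\alpha^{\pi'}\ge\eta_\tau(z). \tag{4}$$

The active-time condition compares activations summed over time. The margin compares them at single instants, which is where the budget binds.

## 4 THEORETICAL GUARANTEES

**Assumption 4.1.** There are an integer $\tau\ge1$ and $\eta\in(0,1]$ such that every $z\in\mathcal Z$ satisfies:

- (a) $\|xP_\pi^\tau-x'P_\pi^\tau\|_{\rm TV}\le\frac12\|x-x'\|_{\rm TV}$ for all laws $x,x'$ and all threshold policies $\pi$;
- (b) $\eta_\tau(z)\ge\eta$.

Define

$$W:=\tau\Big\lceil\frac{11d}{\eta}\ln(Nd)\Big\rceil,\qquad \sigma:=\sqrt{N(W+1)\ln(2Nd+2)}.$$

Let $\Delta_t$ be the number of arms whose environment is not constant during $[t-W,t]$.

**Theorem 4.2 (Tracking).** *Suppose Assumption 4.1 holds. For any initial states and every $t\ge W$, with probability at least $1-N^{-2}$ the index policy satisfies*

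$$\sum_{n=1}^N c_{z_n(t)}(S_n(t),A_n(t))\le J_t^{\rm rel}+N\epsilon+\frac{41Md}{\eta}(\sigma+\Delta_t).$$

For fixed $d,\tau,\eta,M$, the policy thus recovers from any disturbance in $O(\log N)$ steps. Each change is counted in at most $W$ of the numbers $\Delta_t$. If on average a fraction $\delta$ of the arms changes per step, the long-run excess over (1) is therefore at most

$$\epsilon+O\big(\log N/\sqrt N+\delta\log N\big)$$

per arm and step. The proof is in Appendix A, where Remark A.3 also treats noisy index estimates.

When the price fluctuates, the index policy misassigns only arms whose indices are near the optimal price. This gives a faster rate, proved in Appendix B.

**Theorem 4.3 (Spread indices).** *Suppose Assumption 4.1 holds, the environments are fixed and indexable, and $\phi$ is the Whittle index. Let $\lambda^*$ attain (1), and put $k:=13d\sigma/\eta^2$. Suppose each of the intervals $(\lambda^*-\omega,\lambda^*)$ and $(\lambda^*,\lambda^*+\omega)$ contains indices of more than $k$ arms. Then the long-run average total cost is at most*

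$$J^{\rm rel}+(1+2\tau)(k\omega+2M/N).$$

*In particular, for fixed $d,\tau,\eta,M$ and $\omega=O(k/N)$, the gap per arm is $O(\log^2N/N)$.*

The next theorem shows that a negative margin is a real obstruction. Its proof is in Appendix C.

**Theorem 4.4 (Converse).** *Let $z$ be an indexable environment with positive transition probabilities whose Whittle index has $\eta_\infty(z)<0$. There are finitely many indexable companion environments, positive population proportions for $z$ and its companions, $\rho\in(0,1)$, an integer $L$, and $c>0$ such that:*

1. *Each companion has positive transition probabilities and at most two index values, and satisfies the active-time condition for every discount factor.*
2. *Let $N$ be large, let $C=\lfloor\rho N\rfloor$, and keep the environments fixed. From a suitable product initial distribution, the expected cost per step of the Whittle index policy is at least $J^{\rm rel}+cN$ over every $L$ consecutive steps before time $e^{cN}$.*

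The companions have positive margins by Proposition 5.1 below, so Theorem 4.2 applies to them when $z$ is absent. The loss is not caused by a loose relaxation: for finitely many types with positive kernels, other policies approach $J^{\rm rel}$ per arm (Hong et al., 2023). The bad initial distribution can also result from one simultaneous change of environments. It suffices that each arm's previous environment drew its next state from the required law.

## 5 EXAMPLES

The three propositions in this section are proved in Appendix D.

### 5.1 Two-state arms

**Proposition 5.1.** *Suppose $\phi(\cdot,z)$ takes at most two values and all transition probabilities are at least $p>0$. Then $z$ satisfies Assumption 4.1 with $\eta=p$ and $\tau=\lceil1/p\rceil$. Moreover, every two-state environment with positive transition probabilities is indexable.*

The Whittle index policy is therefore asymptotically optimal for every population of two-state arms with bounded costs and transition probabilities at least $p$. All $N$ arms may be different, and positively and negatively correlated arms may be mixed. Theorem 4.2 also applies to any learned or discounted index on these arms, with its own $\epsilon$.

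### 5.2 Monotone arms

**Proposition 5.2.** *Let $z$ be indexable on $\{1,\dots,d\}$ with a nondecreasing Whittle index. Suppose $P_1(s,\cdot)$ is stochastically at most $P_0(s,\cdot)$ for each $s$, and every threshold kernel is stochastically monotone, irreducible and aperiodic. Then $\eta_\infty(z)>0$.*

Birth–death kernels with holding probability at least $1/2$ are stochastically monotone, so this includes controlled queues and deterioration models that meet the other hypotheses. Assumption 4.1 is preserved under finite unions of families. Such arms can therefore share a budget with the arms of Section 5.1.

### 5.3 The active-time condition is not enough

Consider three states. Passivity moves $s$ to $\min\{s+1,3\}$ at zero cost. Activation resets the state to $1$ at cost $-R_s$, where $R=(0,2,3)$. With probability $1/10$, the next state is instead drawn uniformly.

**Proposition 5.3.** *This environment is indexable and satisfies the active-time condition. For identical copies of it, the fluid dynamics of the Whittle index policy have a global attractor at every budget. Nevertheless, $\eta_\infty\le-1/5$.*

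Theorem 4.4 now gives a population in which every arm satisfies the active-time condition and every index is exact, yet scheduling fails for exponentially long.

## 6 CONCLUSION

For uniformly mixing arms, a uniformly positive demand margin lets separately computed indices control a heterogeneous, changing population. For indexable arms with positive kernels, a negative limiting margin rules out such a guarantee for some choice of positive-margin companions.

We do not treat zero limiting margins or the discounted system objective. The converse concerns exponentially long times rather than the eventual steady state. It also does not exclude guarantees for restricted populations of negative-margin arms, as Proposition 5.3 illustrates.

## A PROOF OF THEOREM 4.2

Shift time so that the window $[t-W,t]$ becomes $[0,W]$. Write $W=J\tau$ and $\Delta=\Delta_t$. Condition on the history at time $0$, including the states and the environments $z_n:=z_n(0)$.

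### A.1 Reduction to independent arms

A *cut* is a pair $u=(\lambda,m)\in\mathbb R\times\{1,\dots,N\}$. Order cuts lexicographically. A cut prescribes to arm $n$ the policy

$$\pi_{n,u}(s):=\mathbf 1\{(\phi(s,z_n),n)>(\lambda,m)\}.$$

This is either $\mathbf 1\{\phi>\lambda\}$ or $\mathbf 1\{\phi\ge\lambda\}$, and both are threshold policies. It is nonincreasing in $u$. Hence the profile $(\pi_{n,u})_{n\le N}$ takes at most $Nd+1$ values.

The *realized cut* at time $t$ is the pair (current index, arm number) of the highest-ranked passive arm. Every arm whose environment is unchanged acts as this cut prescribes.

For each $n$ and $t$, independently draw a random map $F_{n,t}$ such that $F_{n,t}(s,a)$ has the transition law of $z_n$ at $(s,a)$. Let real arm $n$ move by these maps until its environment changes. For any deterministic cut sequence $\mathbf u=(u_0,\dots,u_W)$, define a *virtual arm* $n$. It starts at $S_n(0)$, keeps environment $z_n$, follows $\pi_{n,u_t}$, and moves by the same maps. Let $x_{n,t}(\mathbf u)$ be its state law, and let $D_{n,t}(\mathbf u):=x_{n,t}(\mathbf u)\cdot\pi_{n,u_t}$.

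For fixed $\mathbf u$, the virtual arms are independent. Let $\mathcal G$ be the event that, for every $\mathbf u$:

- the number of active virtual arms at each time is within $\sigma$ of its mean;
- their total cost at time $W$ is within $2M\sigma$ of its mean.

There are at most $(W+2)(Nd+1)^{W+1}\le(2Nd+2)^{W+1}$ distinct requirements. Hoeffding's inequality gives

$$\Pr(\mathcal G^c)\le2(2Nd+2)^{W+1}e^{-2\sigma^2/N}=2(2Nd+2)^{-(W+1)}\le N^{-2}.$$

From now on, work on $\mathcal G$ and evaluate the deterministic functions $x_{n,t}$ and $D_{n,t}$ at the realized cut sequence. At most $\Delta$ real arms differ from their virtual copies, and exactly $C$ real arms are active. Therefore

$$\Big|\sum_nD_{n,t}-C\Big|\le\sigma+\Delta,\qquad0\le t\le W. \tag{5}$$

### A.2 The maximum principle

For $0\le j\le J$, let $T_j:=[W-j\tau,W]$. Let $U_j(n)$ be the set of states $s$ for which $\pi_{n,u_t}(s)$ is not constant over $t\in T_j$. For $j>J$, let $U_j(n)$ be the whole state space of arm $n$. These sets increase with $j$. Put $K_j:=\sum_n|U_j(n)|$, so that $K_0=0$ and $K_j\le Nd$.

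**Lemma A.1.** *For $0\le j\le J$,*

$$\frac\eta dK_j\le2(\sigma+\Delta)+2\sum_{i\ge0}2^{-i}(K_{j+i+1}-K_{j+i}).$$

*Proof.* Let $t_-$ and $t_+$ be times in $T_j$ with the lowest and highest cuts. Put $b_n:=D_{n,t_-}-D_{n,t_+}$. By (5), $\sum_nb_n\le2(\sigma+\Delta)$. Every state in $U_j(n)$ is prescribed active at $t_-$ and passive at $t_+$. We bound $b_n$ from below in three cases.

*Case 1: $\emptyset\ne U_j(n)=U_{j+1}(n)$.* If this set is the whole state space, then $b_n=1\ge\eta$. Otherwise $j+1\le J$, and all policies prescribed to arm $n$ during $T_{j+1}$ agree outside $U_j(n)$. They therefore lie between the two distinct policies prescribed at $t_-$ and $t_+$. The $\tau$ steps preceding either time belong to $T_{j+1}$, so Assumption 4.1(b) gives $b_n\ge\eta$.

*Case 2: $\emptyset\ne U_j(n)\ne U_{j+1}(n)$.* Here $b_n\ge-1\ge\eta-2$, and the arm contributes at least one to $K_{j+1}-K_j$.

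*Case 3: $U_j(n)=\emptyset$.* Let $i\ge0$ be largest with $U_{j+i}(n)=\emptyset$, so $j+i\le J$. The arm follows one policy $\pi$ throughout $T_{j+i}$. Its laws at $t_-$ and $t_+$ are both of the form $xP_\pi^{i\tau}$, so Assumption 4.1(a) gives $b_n\ge-2^{-i}$. The arm contributes at least one to $K_{j+i+1}-K_{j+i}$.

At least $K_j/d$ arms fall under Cases 1 and 2. Summing the three bounds proves the lemma. □

Thus $K_j$ can be large only if it keeps growing as the window extends into the past. Since it is bounded by $Nd$, it must be small on recent windows.

**Lemma A.2.** *Let $\mu_n$ be the stationary law of $\pi_{n,u_W}$ in environment $z_n$. Then*

$$\sum_n\|x_{n,W}-\mu_n\|_{\rm TV}\le\frac{12d}{\eta}(\sigma+\Delta).$$

*Proof.* Put $\theta:=\eta/(10d)\le1/10$ and $K^*:=4d(\sigma+\Delta)/\eta\ge1$. We first show that

$$K_i\le K^*(1+\theta)^i\qquad\text{for all }i\ge0. \tag{6}$$

Choose $j$ maximizing $K_j(1+\theta)^{-j}$. Necessarily $j\le J+1$.

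If $j=J+1$, the maximum is at most $Nd(1+\theta)^{-J}\le1$, because $\ln(1+\theta)\ge\eta/(11d)$.

If $j\le J$, then $K_{j+i}\le(1+\theta)^iK_j$ for all $i\ge0$. Summation by parts gives

$$\sum_{i\ge0}2^{-i}(K_{j+i+1}-K_{j+i})=\sum_{i\ge1}2^{-i}(K_{j+i}-K_j)\le\frac{2\theta}{1-\theta}K_j\le\frac{\eta}{4d}K_j.$$

Lemma A.1 now yields $K_j\le K^*$. In both cases the maximum is at most $K^*$, which proves (6).

For each arm, let $i$ be largest with $U_i(n)=\emptyset$. The arm has followed its final policy for $i\tau$ steps, so $\|x_{n,W}-\mu_n\|_{\rm TV}\le2^{-i}$. At most $K_{i+1}$ arms have this value of $i$. By (6), the sum of the distances is at most

$$\sum_{i\ge0}2^{-i}K_{i+1}\le\frac{2(1+\theta)}{1-\theta}K^*\le3K^*.\qquad□$$

### A.3 Completing the proof

Let $\alpha_n$ and $j_n$ be the stationary demand and cost of $\pi_{n,u_W}$. Put $E:=13d(\sigma+\Delta)/\eta$. Lemma A.2, (5), and the cost requirement in $\mathcal G$ give

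$$\Big|\sum_n\alpha_n-C\Big|\le E,\qquad \text{real cost at time }W\le\sum_nj_n+2ME. \tag{7}$$

Let $\lambda\in(-M,M)$ be the first coordinate of $u_W$. By (2),

$$j_n+\lambda\alpha_n\le G_{z_n}(\lambda)+\epsilon.$$

If $\pi_{n,u_W}=\mathbf 1\{\phi\ge\lambda\}$, this follows by approaching $\lambda$ from below and using continuity of $G_{z_n}$. By (7), the real cost is at most

$$\sum_nG_{z_n}(\lambda)-\lambda C+N\epsilon+3ME.$$

Every $G_z(\lambda)$ is within $M$ of $\min\{0,\lambda\}$. Replacing each $z_n$ by $z_n(W)$ therefore changes the sum by at most $2M\Delta$. The theorem follows from (1) and $3ME+2M\Delta\le41Md(\sigma+\Delta)/\eta$. □

*Remark A.3 (Noisy indices).* Suppose the scheduler ranks arms by non-anticipating estimates in $(-M,M)$, each within $\zeta$ of $\phi$. Suppose also that, at the start of the window, every closed interval of length $2\zeta$ contains indices of at most $b$ arms. An unchanged arm can disobey a realized cut only if one of its indices is within $\zeta$ of that cut's price. The proof uses $\Delta$ only to count arms that change or differ from their virtual copies. Hence Theorem 4.2 holds with $\Delta_t+(W+1)b$ in place of $\Delta_t$.

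## B PROOF OF THEOREM 4.3

We first bound the cost of one wrong action. By uniqueness in the optimality equation, $Q_\lambda(s,1)-Q_\lambda(s,0)$ is continuous in $\lambda$. It vanishes at $\lambda=\phi(s)$. On an interval where the threshold policy is $\pi$, it is affine with slope

$$1+\sum_{i\ge0}\big(P_1(s,\cdot)-P_0(s,\cdot)\big)P_\pi^i\,\pi.$$

The $i$-th summand has absolute value at most $2^{-\lfloor i/\tau\rfloor}$. Consequently,

$$|Q_{\lambda^*}(s,1)-Q_{\lambda^*}(s,0)|\le(1+2\tau)\,|\phi(s)-\lambda^*|. \tag{8}$$

Define the loss of an arm taking action $a$ in state $s$ as $Q_{\lambda^*}(s,a)-\min_{a'}Q_{\lambda^*}(s,a')$. Sum the optimality equations over arms and time, and take expectations. The relative values telescope, and exactly $C$ arms are active at each step. Hence the long-run average cost minus $J^{\rm rel}$ equals the long-run average expected total loss.

Optimality of $\lambda^*$ in (1) gives $\lambda^*\in(-M,M)$ and

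$$\sum_n\alpha_n^{\mathbf 1\{\phi>\lambda^*\}}\le C\le\sum_n\alpha_n^{\mathbf 1\{\phi\ge\lambda^*\}}.$$

Fix $t\ge W$, and let $\lambda_t$ be the price of the realized cut. An arm has positive loss only if its current index differs from $\lambda^*$ and lies between $\lambda^*$ and $\lambda_t$, with $\lambda_t$ included. In particular, there is no loss when $\lambda_t=\lambda^*$.

Work on $\mathcal G$ and suppose $\lambda_t>\lambda^*$. The other case is symmetric. Every prescribed policy is at most $\mathbf 1\{\phi>\lambda^*\}$. By (4), each arm for which the two policies differ lowers the total stationary demand by at least $\eta$. By (7) with $\Delta=0$, there are at most $E/\eta=k$ such arms.

These arms include all arms with positive loss and all arms with an index in $(\lambda^*,\lambda_t)$. The hypothesis on $\omega$ therefore forces $\lambda_t-\lambda^*<\omega$. By (8), the total loss is at most $(1+2\tau)k\omega$.

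Outside $\mathcal G$, the total loss is at most $2MN(1+2\tau)$. Since $\Pr(\mathcal G^c)\le N^{-2}$, the bound follows. The last claim holds because $k^2/N=O(\log^2N)$. □

## C PROOF OF THEOREM 4.4

We construct a periodic price path, and then add arms that make this path clear the budget at every step. We enlarge $M$ as needed.

We use the following observation here and in Appendix D. Suppose the kernels are $(1-\xi)P_a+\xi U$, where $U$ draws a uniform state and $0<\xi<1$. The discounted value function for the kernels $P_a$ with discount $1-\xi$ solves the average-cost optimality equation, since the uniform jump adds the same constant to every action value. The two problems therefore have the same optimal actions and the same Whittle indices.

**Step 1: a price cycle.** Let $p>0$ be the smallest transition probability of $z$. Choose $\tau$ with $2(1-p)^\tau<|\eta_\infty(z)|$. Since $\eta_\tau\le\eta_\infty$, there are distinct threshold policies $\pi\ge\pi'$ and two length-$\tau$ sequences of policies between them whose final laws satisfy $x\cdot\pi-x'\cdot\pi'\le\eta_\infty$. Changing the initial law changes each demand by at most $(1-p)^\tau$. The difference thus stays negative for all initial laws.

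Concatenate the first sequence, $\pi$, the second sequence, and $\pi'$. Repeat this with period $L=2\tau+2$. Let $t_-$ and $t_+$ be the phases of the inserted $\pi$ and $\pi'$.

Each threshold policy is induced by an open interval of prices containing no index of $z$. We can therefore realize the cycle by distinct prices $u_0,\dots,u_{L-1}$ that avoid these indices, with $u_{t_-}$ the smallest and $u_{t_+}$ the largest.

The *periodic regime* of an arm is obtained by starting it in a stationary law of its one-period kernel. Let $y\in\mathbb R^L$ be the demand of $z$ in this regime. Then $y_{t_-}<y_{t_+}$.

**Step 2: arms that pin the price.** Give $z$ mass one. For each phase $t$, add mass $\kappa$ of one-state arms with passive cost $0$ and active cost $-u_t$. We call them *pins*. Their index is $u_t$.

At phase $t$, we plan to activate half of the pins of index $u_t$ and all pins of higher index. The total demand so far is

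$$f_t:=y_t+\kappa\big(\tfrac12+|\{t':u_{t'}>u_t\}|\big).$$

Choose $\kappa>0$ small enough that $f_{t_-}<f_{t_+}$. Then choose $\beta\in(f_{t_-},f_{t_+})$ different from every $f_t$.

**Step 3: timers.** Fix $t\ne t_-$. A *low timer for phase $t$* has states $0,\dots,L-1$. State $0$ stays put when passive and moves to $1$ when active. Every other state $i$ moves to $i+1$ modulo $L$ under both actions. With probability $\xi$, the next state is instead uniform.

Choose $\theta_{\rm lo}$ strictly between the two lowest prices, and $\theta_{\rm hi}$ above all prices. Put $\theta_i=\theta_{\rm lo}$ for $i=0$ and for $i\equiv t-t_-\pmod L$. Put $\theta_i=\theta_{\rm hi}$ otherwise. Passive costs are zero. The active cost is $-\theta_i$ in state $i\ne0$ and $-r_0$ in state $0$.

In a state $i\ne0$ the action does not affect the transition, so its index is $\theta_i$. By the observation above, passivity is optimal in state $0$ exactly when the discounted profit from one tour,

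$$r_0-\lambda+\sum_{i=1}^{L-1}(1-\xi)^i(\theta_i-\lambda)_+,$$

is nonpositive. This profit is strictly decreasing in $\lambda$. Choose $r_0$ so that its root is $\theta_{\rm lo}$. The timer is then indexable, with indices $\theta_i$ and a unique indifference price in each state.

The timer also satisfies the active-time condition. Activating a state $i\ne0$ adds activations without changing the dynamics. Activating state $0$ replaces waiting, which produces no activation before the next uniform jump, by at least one activation.

Under our price cycle, the two states of index $\theta_{\rm lo}$ are active only at phase $t_-$. After $2L$ steps without a uniform jump, the timer is in state $i$ at phase $t_-+i$. It is then passive exactly at phase $t$. Its periodic demand is therefore $\mathbf 1-e_t+O(L\xi)$, where $e_t$ is the $t$-th unit vector.

For $t\ne t_+$, define a *high timer for phase $t$* by building the low timer for the price path $-u$ and exchanging the two actions. This exchange negates the indices and preserves indexability and the active-time condition. Under $u$, the high timer has periodic demand $e_t+O(L\xi)$.

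The pins and timers are the companions, and they satisfy part 1 of the theorem.

**Step 4: balancing the demand.** For each $t$, use a high timer if $f_t<\beta$ and a low timer if $f_t>\beta$. These timers exist because $f_{t_-}<\beta<f_{t_+}$. Let $v_t$ be the demand vector of the chosen timer, with $\mathbf 1$ subtracted if it is low. Consider the linear system

$$\sum_tm_tv_t=\beta\mathbf 1-f.$$

As $\xi\to0$, its matrix tends to a diagonal matrix with entries $\pm1$, and its solution tends to $m_t=|\beta-f_t|>0$. Fix $\xi>0$ small enough that the solution is positive, and give timer $t$ mass $m_t$.

The total planned demand is now the same at every phase. Normalize the total mass to one. Let $\rho$ be the resulting demand and $\kappa'$ the mass of each pin class. Since one pin class is half active at every phase, $0<\rho<1$.

**Step 5: the finite system follows the cycle.** Round the class sizes to integers summing to $N$, and start all arms independently in their periodic regimes. In a *nominal* system, all non-pin arms follow the price path $u$ and use the same transition randomness as the real arms.

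Let $Y_t$ be the nominal number of arms, including pins, whose current index exceeds $u_t$. It is a sum of independent indicators with mean $C-\kappa'N/2+O(1)$.

Suppose the two systems agree at time $t$ and $|Y_t-\mathbb EY_t|\le\kappa'N/4$. Only pins have index exactly $u_t$. For large $N$, the Whittle index policy therefore activates the $Y_t$ arms above $u_t$, together with $C-Y_t$ pins of index $u_t$. The two systems then agree at time $t+1$. By Hoeffding's inequality, they agree for $T$ steps with probability at least $1-2Te^{-\kappa'^2N/8}$.

**Step 6: the loss.** Define the nominal cost by charging for $C-Y_t$ active pins of index $u_t$. By linearity, its expectation is the cost of the mean state-action frequencies, and these activate exactly $C$ arms. Averaged over $L$ consecutive steps, each class's frequencies are stationary. At any price $\lambda$, every arm's average penalized cost is therefore at least its value $G(\lambda)$.

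For large $N$, the lowest pins are active at least a fraction $1/(3L)$ of the time, and the highest pins are passive at least that fraction. Each class has at least $\kappa'N/2$ members. Together, these two classes exceed their values $G(\lambda)$ by at least

$$\frac{\kappa'N}{6L}\big[(\lambda-u_{t_-})_++(u_{t_+}-\lambda)_+\big]\ge\frac{\kappa'N}{6L}(u_{t_+}-u_{t_-}).$$

This holds for every $\lambda$. By (1), the expected nominal cost per step exceeds $J^{\rm rel}$ by the same amount.

Before time $e^{cN}$, the expected real and nominal costs per step differ by $O(Ne^{cN-\kappa'^2N/8})$. Taking $c>0$ small proves part 2. □

## D PROOFS FOR SECTION 5

*Proof of Proposition 5.1.* There are at most three threshold policies. So if $\pi\ge\pi'$ are distinct, then $\pi$ is all-active or $\pi'$ is all-passive. After one step, every state has probability at least $p$. In the first case, $x\cdot\pi=1$ and $x'\cdot\pi'\le1-p$. In the second, $x\cdot\pi\ge p$ and $x'\cdot\pi'=0$. Hence $\eta_\tau\ge\eta_1\ge p$.

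Each step contracts total variation by a factor at most $1-p$, and $(1-p)^{\lceil1/p\rceil}\le1/2$.

Finally, positive kernels can be written as $(1-\xi)P_a+\xi U$. Discounted two-state arms are indexable (Anonymous, 2027, Proposition H.1 and Appendix H). The observation in Appendix C transfers this to average cost. □

*Proof of Proposition 5.2.* Fix prices $a<b$ with $\pi_a\ne\pi_b$. Every row of an intermediate threshold kernel lies stochastically between the corresponding rows of $P_{\pi_a}$ and $P_{\pi_b}$. By monotonicity and induction, every law in $X_\tau(\pi_a,\pi_b)$ lies stochastically between $\delta_1P_{\pi_a}^\tau$ and $\delta_dP_{\pi_b}^\tau$. Both policies are nondecreasing in the state, so

$$x\cdot\pi_a-x'\cdot\pi_b\ge\delta_1P_{\pi_a}^\tau\cdot\pi_a-\delta_dP_{\pi_b}^\tau\cdot\pi_b\longrightarrow\alpha^{\pi_a}-\alpha^{\pi_b}.$$

The policy $\pi_b$ is optimal at price $b$. It is strictly suboptimal at price $a$, because it is irreducible and is passive in a state whose index exceeds $a$. Thus

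$$j^{\pi_a}+a\alpha^{\pi_a}<j^{\pi_b}+a\alpha^{\pi_b},\qquad j^{\pi_b}+b\alpha^{\pi_b}\le j^{\pi_a}+b\alpha^{\pi_a}.$$

Adding these gives $\alpha^{\pi_a}>\alpha^{\pi_b}$. There are finitely many pairs of threshold policies, so $\eta_\infty>0$. □

*Proof of Proposition 5.3.* Arms whose activation resets the state to a fixed law satisfy the active-time condition and are indexable under discounting (Anonymous, 2027, Proposition H.2 and Appendix H). This applies to our arm both with and without the uniform jump. By the observation in Appendix C, its average-cost indices are those of the deterministic arm with discount $\gamma=9/10$.

Let $V$ be the optimal discounted cost of that deterministic arm at price $\lambda$. The benefit of activation is

$$B(s)=R_s-\lambda+\gamma\big(V(\min\{s+1,3\})-V(1)\big).$$

States $2$ and $3$ have the same transitions, so $|V(3)-V(2)|\le1$. Hence $B(3)-B(2)=1$ and $B(2)-B(1)\ge1$ at every price. It follows that $\phi(1)<\phi(2)<\phi(3)$.

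Let $\pi$ activate $\{2,3\}$ and let $\pi'$ activate $\{3\}$. Without uniform jumps, the sequence $\pi,\pi',\pi$ sends every state to $1$. Two further steps of $\pi'$ then lead to state $3$. For every $\tau\ge5$, there are therefore $x,x'\in X_\tau(\pi,\pi')$ with $x\cdot\pi\le3/10$ and $x'\cdot\pi'\ge1/2$. Thus $\eta_\infty\le-1/5$.

For identical copies with budget fraction $\rho$, the fluid map is $x\mapsto q(x)P_0+\rho\nu$. Here $\nu$ is the common row of $P_1$, and $q(x)$ is the lowest-index part of $x$ having mass $1-\rho$. The map $q$ is continuous and piecewise affine. On a piece with boundary state $b$, it acts on zero-sum perturbations by merging all coordinates $s\ge b$ into coordinate $b$. It is therefore nonexpansive in $\ell_1$.

Since $P_0$ contracts zero-sum vectors by a factor at most $9/10$, the fluid map is a contraction and has a global attractor. □
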